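# Limited memory acceleration at singular minimizers of convex functions based on a fourth-order tensor model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to one logarithm, the dimension-free cost of minimizing a smooth convex function whose Hessian may be singular at the solution. Suppose that the derivatives of orders $2$ to $q$ are bounded, that the function has growth of integer order $q\ge5$, and that the nonzero eigenvalues of the Hessian at the minimizer are at least $\mu$. A method that knows these constants, works in exact arithmetic and stores a fixed number of vectors reaches accuracy $\varepsilon$ with $O(\mu^{-1/2}\varepsilon^{-(1/4-1/q)}\log(1/\varepsilon))$ gradient evaluations. The classical exponent is $1/2-1/q$. For small $\varepsilon\le\mu^2$, no deterministic first-order method improves on our bound in high dimension, apart from the logarithm. Without any growth condition, bounded derivatives up to order $p$ give the exponent $1/4+3/p$, and no exponent below $1/4$ is possible. The method rests on a comparison of Hessians over a whole level set, derived from the fourth-order tensor model.

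**Keywords** Large scale convex optimization · Limited memory method · Tensor model · Singular Hessian · Oracle complexity

**Mathematics Subject Classification** 90C06 · 90C25 · 90C60

## 1 Introduction

This paper studies how fast a limited memory method can solve

$$\min f(x),$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and convex, $n$ is large, and the Hessian at the solution may be singular. We denote the gradient by $g$, the Hessian by $G$, a minimizer by $x^*$ and the minimum by $f^*$. All bounds are dimension-free, that is, their constants do not involve $n$.

Biglari and Ebadian [1] use a fourth-order tensor model to correct the secant equation of the limited memory BFGS method. They prove R-linear convergence when $G$ is uniformly positive definite. In that case their correction is of third order in the step and the curvature is of second order, so the correction fades. Higher-order terms become decisive at singular minimizers, which motivated the tensor methods of Schnabel and Chow [17]. We ask what the fourth-order model is worth there.

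If $f(x)-f^*\ge\|x-x^*\|^q$ with $q>2$, restarted accelerated gradient methods reach accuracy $\varepsilon$ with $O(\varepsilon^{-(1/2-1/q)})$ evaluations [11, 15]. This is optimal for convex functions with Lipschitz gradient; see [7]. Without growth, the optimal count is of order $\varepsilon^{-1/2}$ [12, 13]. For $q=4$, Davis, Drusvyatskiy and Jiang [4] obtained a local count $O(\log^2(1/\varepsilon))$, and [3] gives a short proof for convex functions. The analysis in [4] needs matching upper and lower growth along a ravine. This is automatic at an isolated minimizer with $q=4$, but fails for functions as simple as $x_1^4+x_2^6$.

We treat the higher orders of growth. Suppose that $G(x^*)$ has no eigenvalue in an interval $(a,\mu)$, where $0\le a\le\mu\le1$, and put

$$W(\varepsilon)=\varepsilon^{\frac1q-\frac12}\left(\frac{a+\sqrt\varepsilon}{\mu+\sqrt\varepsilon}\right)^{1/2}. \tag{1}$$

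For convex functions with growth of integer order $q\ge5$ and bounded derivatives up to order $q$, we prove that $O(W(\varepsilon)\log(1/\varepsilon))$ gradient evaluations suffice. We also prove that every deterministic first-order method needs $\Omega(W(\varepsilon))$ evaluations in sufficiently high dimension.

The choice $a=\mu$ imposes nothing and returns the classical count. Every function admits the choice $a=0$, with $\mu$ a lower bound on the nonzero eigenvalues, and then the exponent drops by $1/4$. Thus the classical lower bounds depend on small nonzero eigenvalues, and exact singularity is much cheaper. Table 1 shows the resulting rates.

**Table 1** Worst-case error after $k$ evaluations, up to constants, for $a=0$ and fixed $\mu$

| Convex $f$ with | Classical bound | Upper bound here | Lower bound here |
|---|---|---|---|
| growth and smoothness of order 6 | $k^{-3}$ | $(k/\log k)^{-12}$ | $k^{-12}$ |
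| growth and smoothness of order 8 | $k^{-8/3}$ | $(k/\log k)^{-8}$ | $k^{-8}$ |
| no growth, smoothness of order $p>12$ | $k^{-2}$ | $(k/\log k)^{-4p/(p+12)}$ | $k^{-4}$ |

The main step is Theorem 1. When growth and smoothness both have order $q$, it shows that the matrices $G(x)+\sqrt\Delta\,I$ are equivalent, up to a constant factor, throughout the level set $f-f^*\le\Delta$. Nesterov's relation between the second, third and fourth derivatives of a convex function [14] gives this on balls of radius $\Delta^{1/4}$. The level set can have the much larger radius $\Delta^{1/q}$.

Stability of the Hessian on a level set is used as a hypothesis in [8], and Hessians are reused over many steps in [5]. Kuruzov et al. [10] accelerate under upper curvature bounds that depend on the objective gap, including a square-root bound. Applied to the whole Hessian, that bound forces $G(x^*)=0$. Here the rank is arbitrary and the curvature bound is derived. Our method combines Nesterov's acceleration [13] with Chebyshev iteration [6], and it is not a BFGS update. Combining long and short steps on separated eigenvalue clusters is an idea found in [4, 9].

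Section 2 derives the curvature bounds. Section 3 proves convergence of a variable metric scheme, and Sect. 4 implements it with gradient differences and limited memory. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Derivation of the curvature bounds

Norms of vectors are Euclidean, and $\|D^jf\|$ is the induced multilinear norm. We fix an integer $p\ge4$, an exponent $q\in[p,\infty]$, a constant $K\ge1$, and numbers $0\le a\le\mu\le1$ with $\mu>0$.

**Assumption 1**

*(a) $f$ is convex and $p$ times continuously differentiable, it has a minimizer $x^*$, and the starting point satisfies $f(x_0)-f^*\le1$.*

*(b) If $f(x)-f^*\le1$, then $\|x-x^*\|\le(f(x)-f^*)^{1/q}$. For $q=\infty$ the right side is read as $1$.*

*(c) $\|D^jf(x)\|\le K$ for $2\le j\le p$ and $\|x-x^*\|\le6$.*

*(d) $A=G(x^*)$ has no eigenvalue in $(a,\mu)$.*

The unit constants in (a) and (b) fix the scales of $f$ and $x$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $K$ and $p$.

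Consider the fourth-order tensor model about a point $z$, at the displacements $w$ and $-w$. The odd terms cancel in the sum, and (c) gives

$$\left|f(z+w)+f(z-w)-2f(z)-w^TG(z)w\right|\le\frac K{12}\|w\|^4, \tag{2}$$

provided that $z\pm w$ lie in the ball of (c). Thus three function values determine a curvature. Convexity allows us to transport these values over long distances.

**Theorem 1** *Let Assumption 1(a)–(c) hold. There is a constant $C_0\ge1$, depending only on $K$ and $p$, with the following property. Let $0<\Delta\le1$ and $\nu\ge\sqrt\Delta$, and put*

$$\Gamma=C_0\,\Delta^{-\frac32\left(\frac1p-\frac1q\right)}. \tag{3}$$

*Then every $x$ with $f(x)-f^*\le3\Delta$ satisfies*

$$\Gamma^{-1}(A+\nu I)\preceq G(x)+\nu I\preceq\Gamma(A+\nu I), \tag{4}$$

$$(x-x^*)^T(G(x)+\nu I)(x-x^*)\le C_0\,\nu\,\Delta^{2/q}. \tag{5}$$

*In particular, $\Gamma$ is a constant when $q=p$.*

*Proof* Take $x^*=0$ and $f^*=0$. Convexity gives $f(x/3)\le\Delta$, so (b) yields

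$$\|x\|\le3\Delta^{1/q}\le3. \tag{6}$$

Put $d=\Delta^{1/p-1/q}\in[\Delta,1]$ and $\varphi(t)=f(tx)$. Then $0\le\varphi\le3\Delta$ on $[0,1]$. By (c) and (6), $d^p|\varphi^{(p)}|=O(\Delta)$ on $[-1,2]$.

We first extend the segment $[0,x]$ at both ends. For $t_0\in\{0,1\}$, the function $\tau\mapsto\varphi(t_0+d\tau)$ differs on $[-1,1]$ from its Taylor polynomial of degree $p-1$ at $\tau=0$ by $O(\Delta)$. The function itself is $O(\Delta)$ on one half of this interval. All norms on the polynomials of degree $p-1$ are equivalent, so every coefficient of that polynomial is $O(\Delta)$. Hence

$$f(-dx)=O(\Delta),\qquad f((1+d)x)=O(\Delta),\qquad x^TG(x)x=O(\Delta/d^2). \tag{7}$$

Since $\Delta/d^2=\Delta^{1-2/p+2/q}\le\nu\Delta^{2/q}$, relations (6) and (7) prove (5).

Next put $\lambda=d/(1+d)\ge d/2$, and let $(y,z,z')$ be either of the triples

$$(x,\;0,\;(1+d)x),\qquad(0,\;x,\;-dx).$$

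In both cases $y=\lambda z+(1-\lambda)z'$, and $f(z)$ and $f(z')$ are $O(\Delta)$. Let $w$ be any vector with $\|w\|^4=\Delta/\lambda$, a number that is at most $2$. Convexity, followed by (2) at $z$, gives

$$\begin{aligned}
f(y+\lambda w)+f(y-\lambda w)&\le\lambda\big(f(z+w)+f(z-w)\big)+2(1-\lambda)f(z')\\
&\le\lambda\,w^TG(z)w+O(\Delta).
\end{aligned}$$

By (2) at $y$ and $f(y)\ge0$, the left side is at least $\lambda^2w^TG(y)w-K\Delta/12$. Dividing by $\lambda^2\|w\|^2=\lambda^{3/2}\sqrt\Delta$, we obtain

$$G(y)\preceq\lambda^{-1}G(z)+C\lambda^{-3/2}\sqrt\Delta\,I.$$

The two triples give the two inequalities in (4). ∎

## 3 Convergence property

By Theorem 1, a single metric serves for a whole level set. The method therefore works in stages, and stage $j$ starts from a point $x_j$ with $f(x_j)-f^*\le2^{-j}$. Its parameters are $\Gamma$ from (3) and

$$\Delta=2^{-j},\qquad\nu=a+\sqrt\Delta,\qquad L=2\Gamma^3,\qquad N=\left\lceil4\sqrt{C_0L\nu}\;\Delta^{\frac1q-\frac12}\right\rceil. \tag{8}$$

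We put $B=G(x_j)+\nu I$ and use a symmetric matrix $H$, fixed during the stage, such that

$$\tfrac12B^{-1}\preceq H\preceq2\Gamma B^{-1}. \tag{9}$$

Such a matrix is constructed in Sect. 4.

> **Algorithm 1** (Accelerated variable metric method)
>
> Given $x_0$ and the constants of Assumption 1;
>
> **for** $j=0,1,2,\dots$
>
> &emsp;Define the parameters by (3) and (8), and choose $H$ satisfying (9);
>
> &emsp;$z_0\leftarrow x_j$; $\;y_0\leftarrow x_j$;
>
> &emsp;**for** $k=0$ **to** $N-1$
>
> &emsp;&emsp;$z_{k+1}\leftarrow y_k-L^{-1}Hg(y_k)$;
>
> &emsp;&emsp;$y_{k+1}\leftarrow z_{k+1}+\frac k{k+3}(z_{k+1}-z_k)$;
>
> &emsp;**end (for)**
>
> &emsp;$x_{j+1}\leftarrow z_N$;
>
> **end (for)**

The proof below is the usual one for [13], with an added check that the extrapolated points stay where Theorem 1 applies.

**Theorem 2** *Let Assumption 1(a)–(c) and (9) hold, and suppose that $f(x_j)-f^*\le\Delta$. Then all points $z_k$ and $y_k$ of stage $j$ satisfy $f-f^*\le2\Delta$, and*

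$$f(z_N)-f^*\le\Delta/4.$$

*Proof* Take $x^*=0$ and $f^*=0$, and write $|w|^2=w^TH^{-1}w$. From (4), (5) and (9) we have

$$G(x)\preceq\Gamma^2B\preceq LH^{-1}\quad\text{if }f(x)\le3\Delta,\qquad\qquad|z_0|^2\le2C_0\nu\Delta^{2/q}. \tag{10}$$

We claim that

$$f(x+w)\le f(x)+g(x)^Tw+\tfrac L2|w|^2 \tag{11}$$

whenever $f(x)$ and the right side of (11) are both at most $2\Delta$. Indeed, the convex quadratic on the right is then at most $2\Delta$ along the whole segment. If $f$ reached $3\Delta$ on the segment, Taylor's formula and (10), applied up to the first such point, would give a contradiction. So (10) holds on the segment, and (11) follows.

If $f(x)\le2\Delta$, then (11) applies to $w=-L^{-1}Hg(x)$. Since $f\ge0$, it gives

$$g(x)^THg(x)\le2Lf(x). \tag{12}$$

Put $z_{-1}=z_0$ and $E_k=f(z_k)+\frac L2|z_k-z_{k-1}|^2$. We show by induction that $E_k\le\Delta$, which holds for $k=0$. Let $w=y_k-z_k$, so that $|w|\le|z_k-z_{k-1}|$. By (12),

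$$f(z_k)+g(z_k)^Tw+\tfrac L2|w|^2\le2f(z_k)+L|w|^2\le2E_k\le2\Delta.$$

Hence $f(y_k)\le2\Delta$, and (11) applies to the step from $y_k$ to $z_{k+1}$. Combining it with convexity at $y_k$ yields, for every $u$,

$$f(z_{k+1})\le f(u)+\tfrac L2\left(|u-y_k|^2-|u-z_{k+1}|^2\right). \tag{13}$$

The choice $u=z_k$ gives $E_{k+1}\le E_k$ and completes the induction.

Now let $t_k=(k+2)/2$, $v_0=z_0$ and $v_{k+1}=z_k+t_k(z_{k+1}-z_k)$. Then $y_k=(1-1/t_k)z_k+v_k/t_k$. Taking $u=(1-1/t_k)z_k$ in (13), we get

$$t_k^2f(z_{k+1})+\tfrac L2|v_{k+1}|^2\le t_k(t_k-1)f(z_k)+\tfrac L2|v_k|^2.$$

Because $t_0=1$ and $t_k(t_k-1)\le t_{k-1}^2$, these inequalities telescope to $f(z_N)\le2L|z_0|^2/(N+1)^2$. By (8) and (10), this is at most $\Delta/4$. ∎

## 4 The algorithm

It remains to apply $H$ to a vector without storing a matrix or knowing the null space of $A$. This is where Assumption 1(d) is used. Put

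$$\alpha=\frac{\mu+\nu}\Gamma,\qquad\beta=K+3,\qquad\ell=\left\lceil\sqrt{\frac\beta\alpha}\,\ln\frac{4\beta}\nu\right\rceil,\qquad\xi=\frac{\beta+\alpha}{\beta-\alpha}.$$

Let $T_i$ be the Chebyshev polynomial of degree $i$, and write $c_i=T_i(\xi)$. The following recursion takes one long step of size $1/\nu$ and then corrects it by Chebyshev iteration on $[\alpha,\beta]$.

> **Algorithm 2** (Limited memory recursion for $Hv$)
>
> $w_0\leftarrow v/\nu$;
>
> $w_1\leftarrow w_0+\frac2{\alpha+\beta}(v-Bw_0)$;
>
> **for** $i=1$ **to** $\ell-1$
>
> &emsp;$w_{i+1}\leftarrow\dfrac{2\xi c_i}{c_{i+1}}\Big(w_i+\frac2{\alpha+\beta}(v-Bw_i)\Big)-\dfrac{c_{i-1}}{c_{i+1}}\,w_{i-1}$;
>
> **end (for)**
>
> Return $Hv=w_\ell$.

In the implemented method, each of the $\ell$ products with $B$ is replaced by the secant approximation

$$Bw\approx\frac{g(x_j+\omega w)-g(x_j)}\omega+\nu w, \tag{14}$$

with a small $\omega=\omega_j>0$. Each product then costs one gradient. The two algorithms together store at most ten vectors.

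**Theorem 3** *Let Assumption 1 hold with $q>4$. There are increments $\omega_j$, depending only on $j$ and the constants of Assumption 1, for which Algorithms 1 and 2 with (14) give $f(x_j)-f^*\le2^{-j}$ for every $j$. For $0<\varepsilon<1$, a point with $f-f^*\le\varepsilon$ is found after at most*

$$C\,\varepsilon^{-3\left(\frac1p-\frac1q\right)}\,W(\varepsilon)\,\ln\frac2\varepsilon \tag{15}$$

*gradient evaluations, where $C$ depends only on $K$, $p$ and $q$. For $q=p$ this is $C\,W(\varepsilon)\ln(2/\varepsilon)$.*

*Proof* Suppose that $f(x_j)-f^*\le\Delta$, and consider exact products first. Define

$$R(\lambda)=\frac1{c_\ell}\,T_\ell\!\left(\frac{\beta+\alpha-2\lambda}{\beta-\alpha}\right).$$

The Chebyshev recurrence gives $w_\ell-B^{-1}v=R(B)(w_0-B^{-1}v)$. Hence $H$ is a polynomial in $B$, and

$$BH=I+R(B)\,(B/\nu-I). \tag{16}$$

We have $0<R\le1$ on $[0,\alpha]$. On $[\alpha,\beta]$,

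$$|R|\le2\exp\!\big(-2\ell\sqrt{\alpha/\beta}\big)\le\frac\nu{2\beta}.$$

The eigenvalues of $A+\nu I$ lie in $[\nu,2\nu]\cup[\mu+\nu,\beta]$. By (4) and the min–max principle, those of $B$ lie in $[\nu,2\Gamma\nu]\cup[\alpha,\beta]$, and all of them lie in $[\nu,\beta]$. At an eigenvalue $\lambda\ge\alpha$, the eigenvalue of (16) is in $[1/2,3/2]$. At an eigenvalue $\lambda<\alpha$, it is in $[1,2\Gamma]$. This proves (9), so Theorem 2 applies.

Next consider (14). Its error is at most $K\omega\|w\|^2/2$ when $\omega\|w\|\le1$. A stage is a fixed finite sequence of linear combinations with prescribed coefficients, products with $B$, and evaluations of $g$. We have $\|B\|\le\beta$. By Theorem 2 and (6), the exact points $y_k$ and $z_k$ lie within distance $3$ of $x^*$. Within distance $6$, the gradient is $K$-Lipschitz and bounded by $6K$.

Induction over these operations gives numbers $\omega'>0$ and $E$, depending only on $j$ and the constants of Assumption 1, with the following property. For $\omega\le\omega'$, corresponding vectors of the exact and the approximate stage differ by at most $E\omega\le1$. Take $\omega_j=\min\{\omega',\Delta/(24KE)\}$. The final function value then changes by at most $\Delta/4$, and so $f(x_{j+1})-f^*\le\Delta/2$.

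Finally, the stage uses $N(\ell+1)+1$ gradients. Since $\sqrt\nu\,\Delta^{1/q-1/2}\ge1$, this number is at most

$$C\,\Gamma^{3/2}\sqrt\nu\,\Delta^{\frac1q-\frac12}\sqrt{\frac\Gamma{\mu+\nu}}\,\ln\frac2\Delta\;\le\;C\,\Gamma^2\,W(\Delta)\ln\frac2\Delta. \tag{17}$$

For $\Delta\ge\varepsilon$, formula (1) gives $W(\Delta)\le(\varepsilon/\Delta)^{1/4-1/q}W(\varepsilon)$. Summing (17) over the values $\Delta=2^{-j}>\varepsilon$ proves (15). ∎

For $p=q=4$ and $a=0$, the same sum is $O(\mu^{-1/2}\ln^2(2/\varepsilon))$. This has the form of the bounds in [3, 4].

The growth condition can be removed altogether by a penalty. For $\delta>0$, let

$$\Theta_\delta(x)=4\cdot3^p\,\frac{(\|x\|-\delta)_+^{p+1}}{\|x\|},\qquad\Theta_\delta(0)=0.$$

This is a nondecreasing convex function of $\|x\|$, of class $C^p$, which vanishes together with its first $p$ derivatives for $\|x\|\le\delta$. The chain rule gives $\|D^j\Theta_\delta(x)\|\le C\|x\|^{p-j}$ for $j\le p$, with $C$ depending only on $p$. Moreover,

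$$\Theta_\delta(x)\ge2\|x-z\|^p\qquad\text{if }\|z\|\le\delta\text{ and }\|x-z\|\ge3\delta, \tag{18}$$

because then $\|x\|\ge\frac23\|x-z\|\ge2\delta$.

**Corollary 1** *Let $f$ be convex and of class $C^p$, with a minimizer $x^*$ such that $\|x_0-x^*\|\le1/3$. Let Assumption 1(c) hold, and let the nonzero eigenvalues of $G(x^*)$ be at least $\mu$. Then accuracy $\varepsilon\in(0,1)$ is reached with limited memory after*

$$O\!\left(\mu^{-1/2}\,\varepsilon^{-\frac14-\frac3p}\ln\frac2\varepsilon\right)$$

*gradient evaluations.*

*Proof* The function $f(x)/K+\Theta_{1/3}(x-x_0)$ majorizes $f/K$. It agrees with $f/K$ to second order at $x^*$, and its initial gap is at most $1/18$. By (18), it satisfies Assumption 1 with $q=\infty$, $a=0$, $\mu/K$ in place of $\mu$, and a derivative bound depending only on $p$. Apply Theorem 3 with accuracy $\varepsilon/K$. ∎

The radius $1/3$ is only a choice of scale. For a $C^\infty$ function, $p$ may be taken as large as we wish, so every exponent above $1/4$ is attained.

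## 5 Lower bounds

In this section a *method* is any deterministic rule that chooses evaluation points and a final output. It may use $n$, the constants of Assumption 1, and all previous values of $f$ and $g$. Its memory is not restricted. We take $x_0=0$ and use the classical resisting oracle [2, 12].

**Lemma 1** *Let $M$ be even and $n=2M$. Suppose that a function $f$ is assigned to each orthonormal system $u_1,\dots,u_M$ in $\mathbb R^n$. Suppose also that, whenever $j\le M/2$ and $x\perp u_j,\dots,u_M$, the values $f(x)$ and $g(x)$ are determined by $x,u_1,\dots,u_j$. Then for each method using at most $M/2$ evaluations, there is a system for which the output is orthogonal to all $u_i$ with $i>M/2$.*

*Proof* After the $j$th evaluation point is chosen, take $u_j$ orthogonal to the first $j$ points and to $u_1,\dots,u_{j-1}$. This determines the answer, provided that all later $u_i$ are also orthogonal to these points. After the output is chosen, take the remaining vectors orthogonal to it and to all the points. Fewer than $2M$ linear constraints are imposed on each choice. ∎

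The next construction places a block of strongly coupled variables between consecutive links of Nesterov's chain. Blocks of this kind produce products of condition numbers in decentralized optimization [16].

**Theorem 4** *Let $p\ge4$, $q\in[p,\infty]$ and $q>4$. There are constants $K$ and $c>0$, depending only on $p$ and $q$, with the following property. Let $0\le a\le\mu\le1$, $\mu>0$ and $0<\varepsilon\le c$. For every method using at most $c\,W(\varepsilon)$ evaluations, there is a function satisfying Assumption 1, in dimension $O(W(\varepsilon))$, on which the output has $f-f^*>\varepsilon$.*

*Proof* Put

$$\delta=\tfrac13\varepsilon^{1/q},\qquad\nu=a+\sqrt\varepsilon,\qquad b=\left\lceil(\mu+\nu)^{-1/2}\right\rceil,\qquad m=2\left\lfloor\frac\delta{150}\sqrt{\frac\nu\varepsilon}\right\rfloor.$$

Then $b^2(\mu+\nu)\le8$. Since $\delta\sqrt{\nu/\varepsilon}\ge\varepsilon^{1/q-1/4}/3$, we have $m\ge2$ for small $\varepsilon$. The number $M=m(b+1)$ then lies between two positive constant multiples of $W(\varepsilon)$.

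Divide $1,\dots,M$ into $m$ consecutive blocks of $b+1$ indices. Give the first and last index of each block the weight $w_i=b$, and all other indices the weight $w_i=1$. Each block has total weight $3b-1$. Define

$$x^*=\frac\delta{\sqrt{m(3b-1)}}\sum_{i=1}^M\sqrt{w_i}\,u_i,\qquad e=x-x^*,\qquad\eta_i=\frac{u_i^Te}{\sqrt{w_i}},\qquad\eta_0=0.$$

Thus $\|x^*\|=\delta$. Let $e_\perp$ be the component of $e$ orthogonal to all $u_i$. With "first" meaning first in its block, put

$$\sigma_0=\|e_\perp\|^2+\sum_{i\text{ not first}}(\eta_i-\eta_{i-1})^2,\qquad\sigma_1=b\sum_{i\text{ first}}(\eta_i-\eta_{i-1})^2,$$

$$f(x)=12\sigma_0+\frac a4\sigma_1+\sigma_1^2+\Theta_\delta(x).$$

This function is convex and has minimum $0$ at $x^*$. Since $\sigma_0\le4\|e\|^2$ and $\sigma_1\le2\|e\|^2$, Assumption 1(c) holds with $K$ depending only on $p$. Also $\sigma_0=0$ at $x=0$, so $f(0)\le1$.

To check (d), note that $\sigma_0$ vanishes exactly when $e_\perp=0$ and $\eta$ is constant on each block. By the Cauchy–Schwarz inequality within each block, the squared distance of $e$ from this subspace is at most $3b^2\sigma_0$. Hence the nonzero eigenvalues of $\nabla^2(12\sigma_0)$ are at least $8/b^2\ge\mu$. The remaining part of $G(x^*)$ is $\nabla^2(a\sigma_1/4)$, which lies between $0$ and $aI$. Weyl's inequalities give (d).

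To check (b), sum the differences along the chain. This gives

$$|\eta_i|\le\sqrt{mb\,(\sigma_0-\|e_\perp\|^2)}+\sqrt{m\sigma_1/b},$$

and therefore

$$\|e\|^2\le6m^2(b^2\sigma_0+\sigma_1).$$

Write $t=\|e\|/\delta$. By the choice of $m$, one of $b^2\sigma_0$ and $\sigma_1$ is at least $400\varepsilon t^2/\nu$. There are three cases:

- If this holds for $b^2\sigma_0$, then $12\sigma_0\ge600\varepsilon t^2$.
- If it holds for $\sigma_1$ and $a\ge\sqrt\varepsilon$, then $a\sigma_1/4\ge50\varepsilon t^2$.
- If it holds for $\sigma_1$ and $a<\sqrt\varepsilon$, then $\sigma_1^2\ge40000\varepsilon t^4$.

Together with (18), we obtain

$$f(x)\ge5\varepsilon t^4\quad(t\le3),\qquad\qquad f(x)\ge2\|e\|^p\quad(t\ge3). \tag{19}$$

Since $3\delta\le1$, the inequality $f(x)\le1$ implies $\|e\|\le1$. This is (b) for $q=\infty$. For finite $q$, use $\|e\|^q=\varepsilon(t/3)^q\le\varepsilon t^4$ when $t\le3$, and $\|e\|^q\le\|e\|^p$ when $t\ge3$ and $\|e\|\le1$.

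It remains to apply Lemma 1. We have $\|e_\perp\|^2=\|x\|^2-\sum_i(u_i^Tx)^2$. The constant terms in $\eta_i-\eta_{i-1}$ cancel for $i\ge2$, and $\Theta_\delta$ depends only on $\|x\|$. Hence the hypothesis of the lemma holds. The last $m/2$ blocks carry half of $\|x^*\|^2$, so the output has $t\ge1/\sqrt2$. By (19) and convexity, its function value exceeds $\varepsilon$. ∎

The penalty in this proof has uniform derivative bounds only up to order $p$. One might hope that more smoothness, combined with the growth condition, reveals the minimizer through high derivatives. The next theorem excludes this for even $q\ge6$.

**Theorem 5** *Let $q\ge6$ be even. There are $K$ and $c>0$, depending only on $q$, with the following property. For $0<\varepsilon\le c$, every method using at most $c\,\varepsilon^{-(1/4-1/q)}$ evaluations fails to reach accuracy $\varepsilon$ on some convex polynomial of degree $q$ that satisfies Assumption 1 with $p=q$ and $G(x^*)=0$.*

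*Proof* In this proof all constants depend only on $q$. For even $M$, let $\zeta^*=M^{-1/2}\sum_iu_i$ and $e=\zeta-\zeta^*$. Write $e_i=u_i^Te$ and $e_0=0$, and define

$$\sigma(e)=\|e_\perp\|^2+\sum_{i=1}^M(e_i-e_{i-1})^2,\qquad\rho(\zeta)=2\sum_{i>M/2}(u_i^T\zeta)^2.$$

Then $M^{-2}\|e\|^2\le\sigma(e)\le4\|e\|^2$ and $\rho(\zeta^*)=1$.

Let $P$ be the cubic Taylor polynomial of $\|\zeta\|^q/\rho(\zeta)$ at $\zeta^*$. The first two derivatives of $\rho$ at $\zeta^*$ have norm at most $4$, so the coefficients of $P$ have bounded multilinear norms. The polynomial $\|\zeta\|^q-\rho P$ vanishes to fourth order at $\zeta^*$, and $\rho P$ has degree at most $5<q$. Therefore

$$\|\zeta\|^q-\rho(\zeta)P(\zeta)=\|e\|^q+\sum_{j=4}^{q-1}P_j(e),$$

where $P_j$ is a homogeneous polynomial of degree $j$ and bounded norm. Put

$$\Phi(\zeta)=\|\zeta\|^q-\rho(\zeta)P(\zeta)+\Lambda M^4\sigma(e)^2.$$

We have $\nabla^2(\sigma^2)\succeq2\sigma\nabla^2\sigma\succeq4M^{-4}\|e\|^2I$. For a sufficiently large constant $\Lambda$, it follows that

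$$\nabla^2\Phi\succeq\left(q\|e\|^{q-2}-C\|e\|^{q-3}-C\|e\|^2+4\Lambda\|e\|^2\right)I\succeq\|e\|^{q-2}I.$$

Thus $\Phi$ is convex and $\Phi\ge\|e\|^q/q^2$.

Now let $\delta=M^{-4/(q-4)}$, $x^*=\delta\zeta^*$ and $f(x)=q^2\delta^q\Phi(x/\delta)$. Explicitly,

$$f(x)=q^2\Big(\|x-x^*\|^q+\sum_{j=4}^{q-1}\delta^{q-j}P_j(x-x^*)+\Lambda\,\sigma(x-x^*)^2\Big).$$

All coefficients have bounded norms, $G(x^*)=0$, and $f(x)\ge\|x-x^*\|^q$. For large $M$ we also have $f(0)\le1$. So Assumption 1 holds.

At a point orthogonal to all $u_i$ with $i>M/2$, both $\rho$ and $\nabla\rho$ vanish. The term $\rho P$ therefore contributes nothing to the value or the gradient, and Lemma 1 applies. After $M/2$ evaluations, the output satisfies

$$f\ge(\delta/\sqrt2)^q=2^{-q/2}M^{-4q/(q-4)}.$$

Take the largest even $M$ for which the right side exceeds $\varepsilon$. ∎

Finally, convexity cannot be dropped from Theorem 3, although the result of [4] for $q=4$ does not need it. For a unit vector $u$ and $0<\delta\le1/2$, write $t=u^Tx$ and consider

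$$f(x)=104\left[(\|x\|^2-t^2)^3+(t-\delta)^4\left(t^2+\tfrac12\delta t+\tfrac18\delta^2\right)\right].$$

The last factor is at least $(t-\delta)^2/26$, so $f(x)\ge\|x-\delta u\|^6$. All of Assumption 1 except convexity holds with $p=q=6$, an absolute $K$, and $G(\delta u)=0$. At points orthogonal to $u$, the value and the gradient are those of $104\|x\|^6+13\delta^6$, which does not involve $u$. With $n-2$ evaluations, a deterministic method therefore cannot guarantee an error below $13\delta^6$.

## 6 Conclusion

The fourth-order tensor model, combined with convexity, controls the Hessian on an entire level set. For growth and smoothness of integer order $q\ge5$, this yields a limited memory method whose gradient count is within one logarithm of the best possible dimension-free count for deterministic methods. This holds jointly in the accuracy and in the spectral gap at the minimizer. Without growth, and for a fixed gap above zero, the optimal exponent tends to $1/4$ as the smoothness increases, in place of the classical $1/2$.

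Several points remain open. We do not know whether the logarithm is necessary, nor the exact exponent when the smoothness order is below the growth order. The lower bounds do not cover randomized methods. The algorithm uses the constants of Assumption 1, the increments in (14) are chosen for exact arithmetic, and no numerical experiments have been made.
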